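\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\quad}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Convergence Rates for the Velocity Fields\\ of Neural JKO Schemes}
\author{Claude}
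\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural JKO schemes learn the velocity fields that connect consecutive steps of the Jordan--Kinderlehrer--Otto (JKO) scheme. Hertrich and Gruhlke showed that the exact fields converge strongly to the velocity field of the Wasserstein gradient flow, without a rate. Under weaker assumptions, we prove that the $L^2$ error is of order $\sqrt\tau$ in the step size $\tau$. For a functional $\F$ that is convex along generalized geodesics, the error is at most $\frac12\sqrt\tau\,|\partial\F|(\mu^0)$ in every dimension and on every time horizon. The constant $\frac12$ is optimal, even for the reverse Kullback--Leibler (KL) divergence. These estimates compare the two fields along suitable transport plans, and the order $\sqrt\tau$ also holds along the optimal transport maps. Uniformly over all plans with displacement of order $\tau$, the sharp order is $\tau^{1/3}$. This last bound extends to learned velocity fields, for which we only assume a small gap in the training loss.
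\end{abstract}

\section{Introduction}

We study how accurately an implicit time discretization reproduces the velocity field of a Wasserstein gradient flow. Given a functional $\F$ on the Wasserstein space and an initial measure $\mu^0$, the JKO scheme \citep{JKO} with step size $\tau$ produces measures $\mu^1,\mu^2,\dots$. Joining them by geodesics gives a curve $\rho_t$ with velocity field $w_t$, which approximates the gradient flow $\gamma_t$ with velocity field $v_t$. In neural JKO methods \citep{Vidal,Xu,HG}, the field $w$ is the object that is learned. For sampling from a target $\nu$, one takes $\F=\mathrm{KL}(\cdot,\nu)$.

If $\F$ is $\lambda$-convex along generalized geodesics and has finite slope at $\mu^0$, then $W_2(\gamma_t,\rho_t)$ is of order $\tau$ \citep[Ch.~4]{AGS}. Less is known about the velocities. \citet[Thm.~3.3]{HG} show that $w$ converges strongly to $v$ as $\tau\to0$. They assume in addition that $\F$ is bounded from below and that measures of finite slope are absolutely continuous. Their argument passes to subsequences and gives no rate, and it concerns exact minimizers of the training loss only.

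A rate does not follow directly from the error of the measures, since a difference quotient turns an error of order $\tau$ into an error of order one. Moreover, $v_t$ and $w_t$ belong to different $L^2$ spaces and may be discontinuous. They have to be compared along a transport plan, and we will see that the choice of this plan changes the exponent.

\head{Contributions}
We determine the sharp rates. None of our constants depends on the dimension, and we need neither absolute continuity nor a lower bound on $\F$.
\begin{itemize}
\item For convex $\F$, the squared $L^2$ error of the velocities is at most $\frac\tau4|\partial\F|^2(\mu^0)$, along plans with displacement of order $\tau$. The same theorem covers $\lambda<0$ and gives an explicit bound for every initialization of finite energy (Theorem~\ref{thm:main}).
\item The squared error is also of order $\tau$ along the optimal transport maps between $\gamma_t$ and $\rho_t$, for arbitrary variable step sizes (Theorem~\ref{thm:optimal}).
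\item The field $v$ can be approximated by $\frac1h$-Lipschitz gradient fields with squared error of order $h$ (Theorem~\ref{thm:stability}). This gives a squared error of order $\tau^{2/3}$ along \emph{all} plans with displacement of order $\tau$, and a rate for inexactly trained fields (Theorem~\ref{thm:learned}).
\item The constant $\frac14$ and both exponents are optimal. The examples are one-dimensional and satisfy the assumptions of \citet{HG} (Theorem~\ref{thm:sharp}).
\end{itemize}

\head{Outline}
Section~\ref{sec:prelim} collects the known results that we use and defines the error measures. Section~\ref{sec:exact} treats exact JKO steps, and Section~\ref{sec:learned} treats learned ones. Lower bounds follow in Section~\ref{sec:sharp} and conclusions in Section~\ref{sec:concl}. The proofs are in Appendices~\ref{app:background}--\ref{app:sharp}.

\head{Related Work}
The closest result is the theorem of \citet{HG} described above. Our proofs do not rely on it. Qualitative convergence results for discrete speeds and velocities also appear in \citet[Thm.~2.3.3, Sec.~11.3]{AGS}. For the Fokker--Planck equation, \citet{ST} and \citet{Coudreuse} prove strong $L^2H^2$ convergence of the densities. The error estimates of \citet[Ch.~4]{AGS} and \citet{MS} concern the measures, as does the recent contractivity of the JKO step \citep{Cherf}. Inexact JKO steps are analyzed as an optimization method by \citet{Cheng} and \citet{DNV}.

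In Hilbert spaces, \citet{Veron} proved $L^2$ convergence of the discrete time derivatives for data of finite energy. Optimal error estimates for the implicit Euler method are due to \citet{Rulla} and \citet{NSV}. From these works and from \citet[Ch.~4]{AGS} we take the idea of adding the continuous and the discrete variational inequality so that the energies cancel. We do not claim that the order $\sqrt\tau$ is new in that flat setting. In the Wasserstein space, the additional difficulty is that optimal plans do not compose to optimal plans.

Section~\ref{sec:learned} uses the Hamilton--Jacobi dual of the formula of \citet{BB}, which also underlies action matching \citep{Neklyudov}, and the classical Lipschitz regularity in the interior of a geodesic \citep[Ch.~5]{Villani}. That a Lipschitz optimal map controls nearly optimal plans is known from \citet{Gigli} and \citet{LN}.

\section{Preliminaries}\label{sec:prelim}

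We first state the facts on gradient flows that we need. Then we explain how velocity fields over different measures are compared.

\subsection{Gradient Flows in Wasserstein Spaces}

\head{Plans and Curves}
Let $\P_2(\R^d)$ be the space of probability measures with finite second moment, equipped with the Wasserstein distance $W_2$. Let $\Gamma(\mu,\nu)$ be the set of transport plans between $\mu$ and $\nu$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\mu$ for the norm of $L^2(\mu,\R^d)$. We often represent plans by random vectors, with $\langle X,Y\rangle=\E[X\cdot Y]$ and $\|X\|^2=\langle X,X\rangle$. A pair with $X\sim\mu$ and $Y\sim\nu$ is \emph{optimal} if $\|X-Y\|=W_2(\mu,\nu)$.

By a \emph{solution} $(\rho,w)$ on $[0,T]$ we mean a continuous curve in $\P_2(\R^d)$ together with a Borel field such that $\partial_t\rho_t+\nabla\cdot(w_t\rho_t)=0$ holds weakly and the action $\A(w)\coloneqq\int_0^T\|w_t\|_{\rho_t}^2\d t$ is finite. By \citet[Thm.~8.3.1]{AGS}, the curve is then absolutely continuous and
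\begin{equation}\label{eq:BB}
W_2^2(\rho_a,\rho_b)\le(b-a)\int_a^b\|w_t\|_{\rho_t}^2\d t.
\end{equation}

\head{Convexity}
Let $\F\colon\P_2(\R^d)\to(-\infty,\infty]$ and $\kappa\ge0$. We write $\F(X)$ for the value of $\F$ at the law of $X$. A pair $(X,Z)$ with marginals in $\dom\F$, or its law, is called \emph{admissible} if
\begin{equation}\label{eq:adm}
\F\big((1-\theta)X+\theta Z\big)\le(1-\theta)\F(X)+\theta\F(Z)+\tfrac\kappa2\theta(1-\theta)\|X-Z\|^2,\qquad\theta\in[0,1].
\end{equation}
The functional $\F$ is \emph{$(-\kappa)$-convex along generalized geodesics} if any three measures in $\dom\F$ are the laws of some $X,Y,Z$ such that $(X,Y)$ and $(Y,Z)$ are optimal and $(X,Z)$ is admissible. This covers $\lambda$-convexity for every $\lambda\in\R$, with $\kappa=\max\{-\lambda,0\}$. It implies that any two measures in $\dom\F$ are joined by an admissible optimal plan. In particular, a unique optimal plan between them is admissible.

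\head{Gradient Flows}
The slope of $\F$ is $|\partial\F|(\mu)=\limsup_{\nu\to\mu}(\F(\mu)-\F(\nu))_+/W_2(\mu,\nu)$. The next theorem collects results from \citet{AGS}. The coercivity assumed there holds automatically by \citet[Thm.~2.17]{MS}.

\begin{theorem}\label{thm:AGS}
Let $\F$ be proper, lower semicontinuous with respect to $W_2$, and $(-\kappa)$-convex along generalized geodesics.
\begin{enumerate}
\item[(i)] {\rm\citep[Thm.~2.4.9]{AGS}} If $|\partial\F|(\mu)<\infty$, then for all $\nu$,
\begin{equation}\label{eq:slope}
\F(\mu)-\F(\nu)\le|\partial\F|(\mu)\,W_2(\mu,\nu)+\tfrac\kappa2W_2^2(\mu,\nu).
\end{equation}
\item[(ii)] {\rm\citep[Lem.~3.1.3, Thm.~4.1.2, Lem.~9.2.7]{AGS}} Let $\sigma\in\dom\F$ and $\kappa\tau<1$. Then $\frac1{2\tau}W_2^2(\sigma,\cdot)+\F$ has a unique minimizer $\sigma^+=\prox_{\tau\F}(\sigma)$. It satisfies $|\partial\F|(\sigma^+)\le W_2(\sigma,\sigma^+)/\tau$ and, for all $\nu$,
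\begin{equation}\label{eq:devi}
(1-\kappa\tau)W_2^2(\sigma^+,\nu)+W_2^2(\sigma,\sigma^+)+2\tau\F(\sigma^+)\le W_2^2(\sigma,\nu)+2\tau\F(\nu).
\end{equation}
\item[(iii)] {\rm\citep[Thms.~2.4.15 and 11.2.1]{AGS}} For $\mu^0\in\dom\F$, the JKO scheme converges as $\tau\to0$ to the unique Wasserstein gradient flow $\gamma$ with $\gamma_0=\mu^0$. Let $v$ be its velocity field of minimal norm and let $s(t)=|\partial\F|(\gamma_t)$. Then $\|v_t\|_{\gamma_t}=s(t)$ for a.e.\ $t$, and
\begin{equation}\label{eq:flow}
\F(\gamma_a)-\F(\gamma_b)=\int_a^bs^2\d t\quad(0\le a\le b),\qquad m(t)\coloneqq e^{-2\kappa t}s(t)^2\ \text{ is nonincreasing on }[0,\infty).
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Error Measures for Velocity Fields}

Let $(\rho,w)$ be a solution and let $r\ge W_2(\gamma_t,\rho_t)$. We denote the set of plans with \emph{displacement} at most $r$ by
\[
\Gamma_r(t)=\Big\{\pi\in\Gamma(\gamma_t,\rho_t):\int|x-y|^2\d\pi(x,y)\le r^2\Big\}.
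\]
The best and the worst velocity error along these plans are
\[
E_r^-(t)=\min_{\pi\in\Gamma_r(t)}\int|v_t(x)-w_t(y)|^2\d\pi,\qquad
E_r^+(t)=\max_{\pi\in\Gamma_r(t)}\int|v_t(x)-w_t(y)|^2\d\pi.
\]
By compactness of plans, both are semicontinuous functions of the measures $\hat\gamma_t=(\id,v_t)_\#\gamma_t$ and $\hat\rho_t=(\id,w_t)_\#\rho_t$ in $\P_2(\R^{2d})$. Hence they are measurable in $t$. We also have
\begin{equation}\label{eq:TL}
W_2^2(\hat\gamma_t,\hat\rho_t)\le r^2+E_r^-(t),
\end{equation}
where the left side is the squared $TL^2$ distance of \citet{GS}. If its time integral tends to zero, then $w_t\rho_t\d t\to v_t\gamma_t\d t$ in the sense of distributions and $\A(w)\to\A(v)$. This is the strong convergence considered by \citet{HG}.

\section{Rates for the Exact JKO Scheme}\label{sec:exact}

We now bound the velocity error of exact JKO steps. Subsection~\ref{sec:constant} gives the estimate with the optimal constant, and Subsection~\ref{sec:plans} gives the estimate along optimal plans. The following assumption is in force for the rest of the paper.

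\begin{assumption}\label{ass}
The functional $\F$ is proper, lower semicontinuous with respect to $W_2$, and $(-\kappa)$-convex along generalized geodesics. Moreover, $\mu^0\in\dom\F$.
\end{assumption}

This follows from Assumption~3.1 of \citet{HG}. It holds for $\F=\mathrm{KL}(\cdot,\nu)$ if the negative log-density of $\nu$ is $(-\kappa)$-convex and $\mathrm{KL}(\mu^0,\nu)<\infty$. In that case, $|\partial\F|^2(\mu^0)$ is the relative Fisher information of $\mu^0$ with respect to $\nu$ \citep[Secs.~9.3 and 10.4]{AGS}.

We fix times $0=t_0<\dots<t_N=T$. We write $I_k=(t_k,t_{k+1})$, $\tau_k=t_{k+1}-t_k$ and $\tau=\max_k\tau_k$, and we always assume $\kappa\tau\le\frac18$. Throughout, $C$ denotes a constant that \emph{depends only on the product $\kappa T$}. It is an absolute constant if $\kappa=0$.

\subsection{The Optimal Constant}\label{sec:constant}

Let $\mu^{k+1}=\prox_{\tau_k\F}(\mu^k)$, and let $(Y_k,Y_{k+1})$ be an admissible optimal pair with laws $\mu^k$ and $\mu^{k+1}$. For $t=t_k+\theta\tau_k$ with $\theta\in[0,1]$, let $\rho_t$ be the law of $(1-\theta)Y_k+\theta Y_{k+1}$. For $\theta\in(0,1)$ this vector determines both endpoints \citep[Lem.~7.2.1]{AGS}, so we can define
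\begin{equation}\label{eq:interp}
w_t\big((1-\theta)Y_k+\theta Y_{k+1}\big)=\frac{Y_{k+1}-Y_k}{\tau_k}.
\end{equation}
We call the solution $(\rho,w)$ the \emph{geodesic interpolation}. In the setting of \citet{HG}, the plans are unique and $w$ is their field $v_\tau$. Our bound involves the energy that the exact flow dissipates during half a step, namely
\[
\omega(\tau)\coloneqq\int_0^{\tau/2}\Big(1-\frac{2t}\tau\Big)m(t)\d t\le\min\Big\{\frac\tau4|\partial\F|^2(\mu^0),\ \F(\mu^0)-\F(\gamma_{\tau/2})\Big\}.
\]
The inequality follows from \eqref{eq:flow}. The next theorem is our main result. We prove it in Appendix~\ref{proof:main}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\tau_0\le\dots\le\tau_{N-1}$. Set $\Lambda=(1+32\kappa T)e^{12\kappa T}$. Then the geodesic interpolation satisfies
\[
\int_0^TE_r^-(t)\d t\le\Lambda\,\omega(\tau)\qquad\text{for all }r\ge7\sqrt{\Lambda\tau\omega(\tau)}.
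\]
In particular, if $\kappa=0$ and $S=|\partial\F|(\mu^0)<\infty$, then for every $T$,
\begin{equation}\label{eq:quarter}
\int_0^TE_r^-(t)\d t\le\frac{\tau S^2}4\qquad\text{with }r=\tfrac72\tau S.
\end{equation}
\end{theorem}

\begin{remark}[Strong Convergence]
By \eqref{eq:TL}, we get $\int_0^TW_2^2(\hat\gamma_t,\hat\rho_t)\d t\le(1+49\tau T)\Lambda\omega(\tau)$. The right side tends to zero for every $\mu^0\in\dom\F$, and it is $O(\tau)$ under the assumptions of \citet{HG}. Thus Theorem~\ref{thm:main} contains their Theorem~3.3. Besides constant steps, it allows geometrically increasing ones as in their algorithm, as long as $\kappa\tau\le\frac18$.
\end{remark}

\subsection{Comparison along Optimal Plans}\label{sec:plans}

The plan behind Theorem~\ref{thm:main} transports $\gamma_t$ optimally to $\mu^k$ and then follows $w$ up to time $t$. With a larger constant, we can use the optimal plan between $\gamma_t$ and $\rho_t$ and drop the condition on the steps. The proof is in Appendix~\ref{proof:optimal}.

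\begin{theorem}\label{thm:optimal}
Let Assumption~\ref{ass} hold with $|\partial\F|(\mu^0)\le S<\infty$, and let $(\rho,w)$ be the geodesic interpolation. Then there is a function $H$ with $\int_0^TH\d t\le C\tau S^2$ such that
\[
\int|v_t(x)-w_t(y)|^2\d\pi(x,y)\le H(t)
\]
for a.e.\ $t$ and every admissible optimal plan $\pi\in\Gamma(\gamma_t,\rho_t)$. In particular, if $\gamma_t$ is absolutely continuous for $t>0$ and $\mathcal T_t$ is the optimal transport map from $\gamma_t$ to $\rho_t$, then
\[
\int_0^T\|v_t-w_t\circ\mathcal T_t\|_{\gamma_t}^2\d t\le C\tau S^2.
\]
\end{theorem}

\section{Rates for Learned Velocity Fields}\label{sec:learned}

A trained network does not follow geodesics, and its flow map need not be optimal. The arguments of Section~\ref{sec:exact} therefore do not apply to it. Instead, we show that $v$ is close to a Lipschitz field $u$, and that every nearby solution of almost the same action has a velocity close to $u$ as well. The proof is in Appendix~\ref{proof:stability}.

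\begin{theorem}\label{thm:stability}
Let Assumption~\ref{ass} hold with $|\partial\F|(\mu^0)\le S$ for some $S\in(0,\infty)$.
\begin{enumerate}
\item[(i)] For every $h\in(0,T]$, there is a continuous field $u$ such that each $u_t$ is a gradient with $\Lip(u_t)\le1/h$ and
\[
\int_0^T\|v_t-u_t\|_{\gamma_t}^2\d t\le ChS^2.
\]
\item[(ii)] Let $r>0$ and let $(\rho,w)$ be any solution with $W_2(\gamma_t,\rho_t)\le r$ on $[0,T]$. Then the field from (i) satisfies
\[
\int_0^T\|w_t-u_t\|_{\rho_t}^2\d t\le\A(w)-\A(v)+ChS^2+\frac{28Tr^2}{h^2}.
\]
\item[(iii)] For every such solution,
\[
\int_0^TE_r^+(t)\d t\le3\big(\A(w)-\A(v)\big)+C\,(TS^4r^2)^{1/3}.
\]
\end{enumerate}
\end{theorem}

\head{Inexact Steps}
Let $(\rho,w)$ be a solution with $\rho_0=\mu^0$, for instance the output of a sequence of neural ODEs. We say that it has \emph{loss gaps} $\delta_0,\dots,\delta_{N-1}\ge0$ if
\begin{equation}\label{eq:gap}
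\frac12\int_{I_k}\|w_t\|_{\rho_t}^2\d t+\F(\rho_{t_{k+1}})\le\min_\nu\Big\{\frac1{2\tau_k}W_2^2(\rho_{t_k},\nu)+\F(\nu)\Big\}+\delta_k.
\end{equation}
The left side is the population training loss of the $k$-th neural JKO step, started from the measure that the previous steps actually produced. The geodesic interpolation has $\delta_k=0$. In Appendix~\ref{proof:learned}, we deduce the following bound.

\begin{theorem}\label{thm:learned}
Let Assumption~\ref{ass} hold with $|\partial\F|(\mu^0)\le S$ for some $S\in(0,\infty)$. Let $(\rho,w)$ have loss gaps with sum $\delta\le TS^2$, and set $\varepsilon=\tau S+\sqrt{T\delta}$. Then there is a constant $C_0$, depending only on $\kappa T$, such that $W_2(\gamma_t,\rho_t)\le C_0\varepsilon$ on $[0,T]$ and
\[
\int_0^TE_r^+(t)\d t\le C\,(TS^4r^2)^{1/3}\qquad\text{for all }r\ge C_0\varepsilon.
\]
\end{theorem}

Hence learned fields converge strongly to $v$ whenever $\tau\to0$ and $\delta\to0$, with no bound on their Lipschitz constants. If $\delta=O(\tau^2)$, the $L^2$ error is $O(\tau^{1/3})$ along every plan with displacement $O(\tau)$.

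\section{Sharpness of the Rates}\label{sec:sharp}

The following lower bounds hold for $d=1$, $\kappa=0$, constant step sizes and the exact geodesic interpolation. The functionals are nonnegative, narrowly lower semicontinuous and finite only on absolutely continuous measures. So they satisfy Assumption~3.1 of \citet{HG}. Here $E_\infty^-$ is the minimum over all plans. The proof is in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(i)] There are $\F$ and $\mu^0$ with $|\partial\F|(\mu^0)=1$ such that $\int_0^TE_\infty^-\d t=\tau/4$ whenever $T>1$ and $\tau=1/(n+\frac12)$ with $n\in\mathbb N$.
\item[(ii)] For all $\tau>0$ and $c<\frac14$, there are a smooth log-concave target $\nu$ and a Gaussian $\mu^0$ such that $\F=\mathrm{KL}(\cdot,\nu)$ satisfies $\int_0^\tau E_\infty^-\d t>c\,\tau|\partial\F|^2(\mu^0)$.
\item[(iii)] There are $\F$ and $\mu^0$ with $|\partial\F|(\mu^0)\le1$ such that $\int_0^TE_r^+\d t\ge r^{2/3}/14$ whenever $T\ge\frac12$ and $2\tau\le r\le\frac1{40}$.
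\end{enumerate}
\end{theorem}

By (i), equality occurs in \eqref{eq:quarter}, and the order in Theorem~\ref{thm:optimal} is optimal. By (ii), the constant $\frac14$ cannot be lowered for sampling problems either. By (iii), the exponent of $r$ in Theorems~\ref{thm:stability}(iii) and~\ref{thm:learned} is optimal.

\section{Conclusions}\label{sec:concl}

\head{Methodology}
We replaced the qualitative convergence of JKO velocity fields by sharp, dimension-free rates. The order $\tau^{1/2}$ comes from testing the subgradient inequality of the exact flow along generalized geodesics based on the discrete curve. The order $\tau^{1/3}$ for arbitrary nearby plans comes from the fact that a gradient flow is almost a geodesic on most short time intervals.

\head{Outlook}
Theorem~\ref{thm:stability}(i) could be combined with approximation rates for Lipschitz functions to bound the size of the networks. We do not know the optimal dependence on the loss gap $\delta$.

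\head{Limitations}
For $\kappa>0$, which includes multimodal targets, our constants grow exponentially in $\kappa T$ and are not optimized. The constant $\frac14$ is proved only for nondecreasing step sizes. Our results concern the JKO steps and not the rejection steps of \citet{HG}.

\appendix

\section{Auxiliary Results on Wasserstein Spaces}\label{app:background}

We use two more facts from \citet[Lem.~7.2.1, Prop.~8.4.6]{AGS}. First, the optimal plan between an interior point of a geodesic and either endpoint is unique. Second, for a.e.\ $t$,
\begin{equation}\label{eq:tangent}
W_2\big(\gamma_{t+h},(\id+hv_t)_\#\gamma_t\big)=o(|h|)\qquad\text{as }h\to0.
\end{equation}
Property \eqref{eq:tangent} also holds if $(\rho,w)$ is the geodesic interpolation, or a constant curve with $w=0$. In both cases, every optimal pair with $X\sim\gamma_t$ and $Y\sim\rho_t$ satisfies
\[
W_2(\gamma_{t+h},\rho_{t+h})\le\|X-Y+h(v_t(X)-w_t(Y))\|+o(|h|).
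\]
We square this and use both signs of $h$. For a.e.\ $t$ and every such pair, we obtain
\begin{equation}\label{eq:derivative}
\frac{\mathrm d}{\mathrm dt}W_2^2(\gamma_t,\rho_t)=2\langle v_t(X)-w_t(Y),X-Y\rangle.
\end{equation}

The next two lemmas are variants of the subdifferential calculus in \citet[Ch.~10]{AGS}. We include the proofs because our measures may be singular.

\begin{lemma}\label{lem:glue}
Two admissible optimal plans in $\Gamma(\mu,\sigma)$ and $\Gamma(\sigma,\nu)$ are the laws of $(X,Y)$ and $(Y,Z)$ for some triple $(X,Y,Z)$ such that $(X,Z)$ is admissible.
\end{lemma}

\begin{proof}
Let $(X',Y')$ and $(Y',Z')$ represent the plans. For $\eta\in(0,1)$, set $X'_\eta=Y'+\eta(X'-Y')$ and $Z'_\eta=Y'+\eta(Z'-Y')$. By \eqref{eq:adm}, their laws belong to $\dom\F$, and
\[
\limsup_{\eta\to1}\F(X'_\eta)\le\F(\mu),\qquad\limsup_{\eta\to1}\F(Z'_\eta)\le\F(\nu).
\]
The laws of $(X'_\eta,Y')$ and $(Y',Z'_\eta)$ are the only optimal plans between their marginals. So convexity along generalized geodesics gives a triple $(X_\eta,Y_\eta,Z_\eta)$ with these two pair laws such that $(X_\eta,Z_\eta)$ is admissible. The three marginals converge in $W_2$ as $\eta\to1$. Hence the joint laws converge in $W_2$ along a subsequence. By lower semicontinuity, \eqref{eq:adm} passes to the limit.
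\end{proof}

\begin{lemma}\label{lem:subgrad}
\begin{enumerate}
\item[(i)] For a.e.\ $t>0$ and every admissible pair $(X,Z)$ with $X\sim\gamma_t$,
\[
\F(Z)\ge\F(\gamma_t)-\langle v_t(X),Z-X\rangle-\tfrac\kappa2\|Z-X\|^2.
\]
\item[(ii)] Let $(Y_k,Y_{k+1})$ be optimal with laws $\mu^k$ and $\mu^{k+1}$, and let $P=(Y_{k+1}-Y_k)/\tau_k$. If $(Y_{k+1},Z)$ is admissible, then
\[
\F(Z)\ge\F(\mu^{k+1})-\langle P,Z-Y_{k+1}\rangle-\tfrac\kappa2\|Z-Y_{k+1}\|^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t$ be a continuity point of $s$ at which $\|v_t\|_{\gamma_t}=s(t)$ and \eqref{eq:tangent} hold. Set $V=v_t(X)$ and $U=Z-X$, and fix $c>0$. As $h\downarrow0$, the law of $X+chU$ has distance at most $h\|V+cU\|+o(h)$ from $\gamma_{t-h}$. By \eqref{eq:slope} at $\gamma_{t-h}$ and \eqref{eq:flow},
\[
\F(X+chU)-\F(\gamma_t)\ge h\|V\|^2-h\|V\|\,\|V+cU\|-o(h)\ge\tfrac h2\big(\|V\|^2-\|V+cU\|^2\big)-o(h).
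\]
By \eqref{eq:adm}, the left side is at most $ch\big(\F(Z)-\F(\gamma_t)+\frac\kappa2\|U\|^2\big)$. We divide by $ch$, let $h\to0$, and then let $c\to0$.

(ii) Let $U=Z-Y_{k+1}$. Minimality of $\mu^{k+1}$ gives
\[
\F(Y_{k+1}+\theta U)-\F(\mu^{k+1})\ge\frac{\|\tau_kP\|^2-\|\tau_kP+\theta U\|^2}{2\tau_k}.
\]
We bound the left side by \eqref{eq:adm}, divide by $\theta$ and let $\theta\to0$.
\end{proof}

\section{Proofs from Section~\ref{sec:exact}}

\subsection{An Estimate for One Step}

For $t\in I_k$, let $\theta=\theta(t)=(t-t_k)/\tau_k$. We define
\[
A_k=\int_{I_k}s^2\d t,\qquad Q_k=\int_{I_k}(1-2\theta)\,m\d t,\qquad R_k=e^{2\kappa T}\Big(Q_k+8\kappa\tau\int_{I_k}m\d t\Big).
\]
Since $m$ is nonincreasing, $Q_k$ and $R_k$ are nonnegative.

\begin{lemma}\label{lem:residual}
We have
\[
\int_{I_k}(1-2\theta+8\kappa\tau)s^2\d t\le R_k,\qquad\sum_{k=0}^{N-1}R_k\le e^{2\kappa T}(1+32\kappa T)\,\omega(\tau),\qquad A_k\le4e^{2\kappa T}\omega(\tau).
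\]
\end{lemma}

\begin{proof}
Let $\bar t$ be the midpoint of $I_k$. On both halves of $I_k$, we have $(1-2\theta)e^{2\kappa t}\le(1-2\theta)e^{2\kappa\bar t}$. Together with $Q_k\ge0$, this gives the first claim. Since $\int_{I_k}m\le\int_0^\tau m$, the other two claims follow from
\begin{equation}\label{eq:layer}
\sum_kQ_k\le\omega(\tau),\qquad\tau\int_0^{T'}m\d t\le4T'\omega(\tau)\quad\text{for }T'\ge\tau.
\end{equation}
These inequalities are linear in $m$. By the layer cake formula, it suffices to check them for $m=1_{[0,b)}$ with $b\in[0,\infty]$. In this case, $\omega(\tau)=\max_{0\le\beta\le b}\beta(1-\beta/\tau)$.

We have $Q_k=0$ unless $b\in I_k$. If $b\in I_k$, then $Q_k=\beta(1-\beta/\tau_k)\le\omega(\tau)$ with $\beta=b-t_k$. This proves the first inequality. The second one follows from $\omega(\tau)\ge\min\{b/2,\tau/4\}$ and $\int_0^{T'}m=\min\{b,T'\}$.
\end{proof}

The next lemma is the key estimate. It bounds the velocity error and the growth of the distance together, and the energy of the discrete step cancels exactly.

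\begin{lemma}\label{lem:step}
Let $\sigma\in\dom\F$ and $\sigma^+=\prox_{\tau_k\F}(\sigma)$, and fix an admissible optimal plan between them. Set $D=W_2(\gamma_{t_k},\sigma)$ and $D_+=W_2(\gamma_{t_{k+1}},\sigma^+)$. Then there is a nonnegative function $H\in L^1(I_k)$ with
\begin{equation}\label{eq:step}
D_+^2+\tau_k\int_{I_k}H\d t\le e^{10\kappa\tau_k}\big(D^2+\tau_kR_k\big)
\end{equation}
and the following property. For a.e.\ $t\in I_k$, there is a triple $(X,Y,Z)$ such that $X\sim\gamma_t$, the pair $(X,Y)$ is optimal, $(Y,Z)$ represents the fixed plan, and $\|v_t(X)-(Z-Y)/\tau_k\|^2\le H(t)$.
\end{lemma}

\begin{proof}
We choose an admissible optimal plan between $\gamma_t$ and $\sigma$, and take the triple from Lemma~\ref{lem:glue}. Let $V=v_t(X)$, $P=(Z-Y)/\tau_k$ and $g(t)=W_2^2(\gamma_t,\sigma)$. By Lemma~\ref{lem:subgrad}(i) and \eqref{eq:derivative}, we have for a.e.\ $t$ that
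\[
\tau_k\langle V,P\rangle=\langle V,Z-X\rangle+\langle V,X-Y\rangle\ge\F(\gamma_t)-\F(\sigma^+)-\tfrac\kappa2\|Z-X\|^2+\tfrac12g'(t).
\]
By \eqref{eq:BB},
\[
\|Z-X\|\le\|X-Y\|+\tau_k\|P\|\le D+\sqrt{\tau_kA_k}+\tau_ks(t)+\tau_k\|V-P\|.
\]
Expanding $\tau_k\|V-P\|^2$ therefore gives $\|V-P\|^2\le H(t)$, where $H$ is defined by
\begin{align*}
\tau_k(1-4\kappa\tau_k)H(t)={}&\tau_ks(t)^2+\frac{W_2^2(\sigma,\sigma^+)}{\tau_k}-2\F(\gamma_t)+2\F(\sigma^+)-g'(t)\\
&+4\kappa\big(D^2+\tau_kA_k+\tau_k^2s(t)^2\big).
\end{align*}
In particular, $H\ge0$ almost everywhere. The integral of the right side over $I_k$ equals
\[
(1+4\kappa\tau_k)D^2+\tau_k(1+8\kappa\tau_k)A_k-2\int_{I_k}\F(\gamma_t)\d t+\Big[W_2^2(\sigma,\sigma^+)+2\tau_k\F(\sigma^+)-W_2^2(\sigma,\gamma_{t_{k+1}})\Big].
\]
By \eqref{eq:devi}, the bracket is at most $2\tau_k\F(\gamma_{t_{k+1}})-(1-\kappa\tau_k)D_+^2$. By \eqref{eq:flow} and Fubini's theorem,
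\[
\int_{I_k}\big(\F(\gamma_t)-\F(\gamma_{t_{k+1}})\big)\d t=\tau_k\int_{I_k}\theta s^2\d t.
\]
With Lemma~\ref{lem:residual}, we obtain
\[
(1-\kappa\tau_k)D_+^2+\tau_k(1-4\kappa\tau_k)\int_{I_k}H\d t\le(1+4\kappa\tau_k)D^2+\tau_kR_k.
\]
This implies \eqref{eq:step}, because $(1+4x)/(1-4x)\le e^{10x}$ for $0\le x\le\frac18$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

We apply Lemma~\ref{lem:step} on every $I_k$, with $\sigma=\mu^k$ and the plan from \eqref{eq:interp}. Let $D_k=W_2(\gamma_{t_k},\mu^k)$, so that $D_0=0$. We first drop $H$ in \eqref{eq:step} and iterate. By Lemma~\ref{lem:residual}, this gives for arbitrary step sizes that
\begin{equation}\label{eq:nodes}
D_k^2\le e^{10\kappa T}\tau\sum_jR_j\le\Lambda\tau\omega(\tau).
\end{equation}
Now let the steps be nondecreasing, and set $\tau_N=\tau$ and $G_k=D_k^2/\tau_k+\int_0^{t_k}H\d t$. Dividing \eqref{eq:step} by $\tau_k$ gives $G_{k+1}\le e^{10\kappa\tau_k}(G_k+R_k)$. Hence
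\[
\int_0^TH\d t\le G_N\le e^{10\kappa T}\sum_kR_k\le\Lambda\omega(\tau).
\]
For $t\in I_k$, let $(X,Y,Z)$ be the triple from Lemma~\ref{lem:step}. The law of $(X,(1-\theta)Y+\theta Z)$ belongs to $\Gamma(\gamma_t,\rho_t)$. By \eqref{eq:interp}, its velocity error is at most $H(t)$. Its displacement is at most
\[
W_2(\gamma_t,\mu^k)+W_2(\mu^k,\mu^{k+1})\le2D_k+D_{k+1}+2\sqrt{\tau A_k}\le7\sqrt{\Lambda\tau\omega(\tau)},
\]
where we used \eqref{eq:BB}, \eqref{eq:nodes} and Lemma~\ref{lem:residual}. Thus $E_r^-\le H$ almost everywhere.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:optimal}}\label{proof:optimal}

We append one step of size $\tau_N=\tau$, so that $(\rho,w)$ is defined on $[0,T+\tau]\subset[0,2T]$. Let $F_k=\F(\mu^k)$, $a_k=W_2(\mu^k,\mu^{k+1})/\tau_k$ and $a_{-1}=S$. Then $\|w_t\|_{\rho_t}=a_k$ on $I_k$. By Theorem~\ref{thm:AGS}(ii), we have $|\partial\F|(\mu^k)\le a_{k-1}$.

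\head{Step 1: Speeds and actions.}
Lemma~\ref{lem:subgrad}(ii) with $Z=Y_k$ and \eqref{eq:slope} give
\begin{equation}\label{eq:drop}
\big(1-\tfrac{\kappa\tau_k}2\big)\tau_ka_k^2\le F_k-F_{k+1}\le\tau_ka_ka_{k-1}+\tfrac\kappa2\tau_k^2a_k^2.
\end{equation}
Hence $(1-\kappa\tau_k)a_k\le a_{k-1}$, and so $a_k\le CS$. Together with $s\le CS$ and \eqref{eq:nodes}, this yields $W_2(\gamma_t,\rho_t)\le C\tau S$ on $[0,T]$. Moreover,
\[
F_k-F_{k+1}-\tau_ka_k^2\le\tau_ka_k\,(a_{k-1}-a_k+\kappa\tau_ka_k).
\]
The factors in parentheses are nonnegative, and their sum is at most $CS$. Thus $F_0-F_N\le\A(w)+C\tau S^2$. By \eqref{eq:slope}, we also have $F_N-\F(\gamma_T)\le C\tau S^2$. So \eqref{eq:flow} gives
\begin{equation}\label{eq:actions}
\A(v)\le\A(w)+C\tau S^2.
\end{equation}

\head{Step 2: A subgradient inequality at $\rho_t$.}
In the rest of this proof, $\zeta$ denotes a quantity of the form $C\kappa\tau^2S^2$, which may change from line to line. For $t\in I_k$ with $k<N$, let
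\[
\ell(t)=F_{k+1}+(t_{k+1}-t)a_k^2,\qquad M(t)=\frac1\tau\int_t^{t+\tau}\|w_{t'}\|_{\rho_{t'}}^2\d t'.
\]
Note that $t+\tau>t_{k+1}$. We apply the first inequality of \eqref{eq:drop} on the steps between $t_{k+1}$ and $t+\tau$, and combine it with \eqref{eq:adm} on the last, partial step. This gives
\begin{equation}\label{eq:ahead}
\ell(t)-\F(\rho_{t+\tau})\ge\tau M(t)-\zeta.
\end{equation}
Next, let $(Y,Z)$ be an admissible optimal pair with $Y\sim\rho_t$ and $\|Z-Y\|\le C\tau S$. We realize the endpoints of the step as $Y_k=Y-(t-t_k)w_t(Y)$ and $Y_{k+1}=Y+(t_{k+1}-t)w_t(Y)$. The law of $(Y_{k+1},Y)$ is the unique optimal plan between its marginals, so it is admissible. Since $Y_{k+1}$ is a function of $Y$, there is only one way to glue it to $(Y,Z)$. By Lemma~\ref{lem:glue}, the pair $(Y_{k+1},Z)$ is therefore admissible. Lemma~\ref{lem:subgrad}(ii) now gives
\begin{equation}\label{eq:subrho}
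\F(Z)\ge\ell(t)-\langle w_t(Y),Z-Y\rangle-\zeta.
\end{equation}

\head{Step 3: Comparison with a common direction.}
Let $(X,Y)$ represent an admissible optimal plan between $\gamma_t$ and $\rho_t$, and let $(Y,Z)$ represent one between $\rho_t$ and $\rho_{t+\tau}$. By Lemma~\ref{lem:glue}, we may assume that $(X,Z)$ is admissible. Set
\[
V=v_t(X),\qquad P=w_t(Y),\qquad U=(Z-Y)/\tau,\qquad g(t)=W_2^2(\gamma_t,\rho_t).
\]
Then $\|U\|^2\le M(t)$ by \eqref{eq:BB}, and $X,Y,Z$ are within distance $C\tau S$ of each other. From \eqref{eq:subrho} and \eqref{eq:ahead}, we get
\[
\tau\langle P,U\rangle\ge\tau M(t)-\zeta.
\]
For $V$, we use Lemma~\ref{lem:subgrad}(i), then \eqref{eq:subrho} with $X$ in place of $Z$, and finally \eqref{eq:ahead} and \eqref{eq:derivative}. This gives
\begin{align*}
\tau\langle V,U\rangle&\ge\F(\gamma_t)-\F(\rho_{t+\tau})+\langle V,X-Y\rangle-\zeta\\
&\ge\ell(t)-\F(\rho_{t+\tau})+\langle V-P,X-Y\rangle-\zeta\ \ge\ \tau M(t)+\tfrac12g'(t)-\zeta.
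\end{align*}
The exceptional null set of times does not depend on the plans. Consequently,
\[
\tfrac12\|V-P\|^2\le\|V-U\|^2+\|P-U\|^2\le s(t)^2+\|w_t\|_{\rho_t}^2-2M(t)-\frac{g'(t)}\tau+C\kappa\tau S^2\eqqcolon\tfrac12H(t).
\]
We have $\int_0^Tg'\d t=g(T)\ge0$ and $\int_0^TM\d t\ge\int_\tau^T\|w_t\|_{\rho_t}^2\d t\ge\A(w)-C\tau S^2$. With \eqref{eq:actions}, we conclude that $\int_0^TH\d t\le C\tau S^2$.\hfill$\Box$

\section{Proofs from Section~\ref{sec:learned}}

\subsection{Proof of Theorem~\ref{thm:stability}}\label{proof:stability}

We extend all solutions from $[0,T]$ to $\R$ by constant curves with zero velocity. For an interval $J=(a,b)$, the number
\[
\Delta(J)=\int_a^b\|v_t\|_{\gamma_t}^2\d t-\frac{W_2^2(\gamma_a,\gamma_b)}{b-a}\ge0
\]
measures how far $\gamma$ is from a geodesic on $J$.

\begin{lemma}\label{lem:HJ}
There is a function $\varphi\in C^1(J\times\R^d)$ with $\Lip(\nabla\varphi_t)\le1/\min\{t-a,b-t\}$ and
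\[
\int_J\|v_t-\nabla\varphi_t\|_{\gamma_t}^2\d t\le\Delta(J)
\]
that has the following property. For every solution $(\rho,w)$, the map $t\mapsto\int\varphi_t\d\rho_t$ is locally absolutely continuous on $J$, and
\begin{equation}\label{eq:chain}
2\frac{\mathrm d}{\mathrm dt}\int\varphi_t\d\rho_t=\|w_t\|_{\rho_t}^2-\|w_t-\nabla\varphi_t\|_{\rho_t}^2.
\end{equation}
If $\gamma_a=\gamma_b$, we can take $\varphi=0$.
\end{lemma}

\begin{proof}
The last claim is clear. Let $L=b-a$. By Kantorovich duality \citep[Thms.~1.3 and 2.9]{Villani}, there is a lower semicontinuous convex function $\psi\in L^1(\gamma_a)$ with conjugate $\psi^*\in L^1(\gamma_b)$ such that
\[
\tfrac12W_2^2(\gamma_a,\gamma_b)=\int\big(\tfrac12|x|^2-\psi\big)\d\gamma_a+\int\big(\tfrac12|y|^2-\psi^*\big)\d\gamma_b.
\]
We define
\[
\varphi_a=\frac{\psi-\frac12|\cdot|^2}L,\qquad\varphi_t(z)=\inf_x\Big\{\varphi_a(x)+\frac{|z-x|^2}{2(t-a)}\Big\}\quad\text{for }t\in(a,b].
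\]
Then $\varphi_b=(\frac12|\cdot|^2-\psi^*)/L$, and so
\begin{equation}\label{eq:dual}
2\int\varphi_b\d\gamma_b-2\int\varphi_a\d\gamma_a=W_2^2(\gamma_a,\gamma_b)/L.
\end{equation}
For $\theta=(t-a)/L\in(0,1)$, the minimization problem is strongly convex. Its minimizer $x$ is characterized by $z=(1-\theta)x+\theta y$ with $y\in\partial\psi(x)$, and it depends continuously on $(t,z)$. By the envelope theorem, $\varphi$ is $C^1$ on $J\times\R^d$, with $\nabla\varphi_t(z)=(y-x)/L$ and $\partial_t\varphi_t=-\frac12|\nabla\varphi_t|^2$. For two points $z$ and $z'$, monotonicity of $\partial\psi$ gives
\[
|z-z'|^2\ge(1-\theta)^2|x-x'|^2+\theta^2|y-y'|^2\ge\min\{\theta,1-\theta\}^2\,|(y-x)-(y'-x')|^2.
\]
This is the Lipschitz bound. Locally uniformly in $t$, the functions $\varphi$ and $\partial_t\varphi$ grow at most quadratically, and $\nabla\varphi$ grows at most linearly. After a cut-off in space, we can thus test the continuity equation with $\varphi$. This yields \eqref{eq:chain}.

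For $a\le t<t'\le b$, the definition implies $\varphi_{t'}(z')\le\varphi_t(z)+|z'-z|^2/(2(t'-t))$. Integrating against an optimal plan and using \eqref{eq:BB}, we get
\[
2\int\varphi_{t'}\d\gamma_{t'}-2\int\varphi_t\d\gamma_t\le\int_t^{t'}\|v_{t''}\|_{\gamma_{t''}}^2\d t''.
\]
We use this on $[a,a+\eta]$ and $[b-\eta,b]$, and we use \eqref{eq:chain} for $(\gamma,v)$ in between. By \eqref{eq:dual}, the sum of the three relations gives $\int_{a+\eta}^{b-\eta}\|v_t-\nabla\varphi_t\|_{\gamma_t}^2\d t\le\Delta(J)$. It remains to let $\eta\to0$.
\end{proof}

Now fix $h\in(0,T]$. For $j\in\mathbb Z$, let $J_j=((j-2)h,(j+2)h)$ and let $\varphi^j$ be the function from Lemma~\ref{lem:HJ} on $J_j$. We take $\varphi^j=0$ if $J_j\cap(0,T)=\emptyset$. The hat functions $\chi_j(t)=(1-|t/h-j|)_+$ form a partition of unity, and $\Lip(\nabla\varphi_t^j)\le1/h$ on the support of $\chi_j$. Hence
\[
u_t=\sum_j\chi_j(t)\nabla\varphi_t^j
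\]
is a continuous gradient field with $\Lip(u_t)\le1/h$. For a solution $(\rho,w)$, Jensen's inequality gives
\[
\int_0^T\|w_t-u_t\|_{\rho_t}^2\d t\le\mathcal G(\rho,w)\coloneqq\sum_j\int_\R\chi_j(t)\,\|w_t-\nabla\varphi_t^j\|_{\rho_t}^2\d t.
\]

\head{Step 1: Proof of (i).}
Let $J=(a,b)\subset[0,T]$ have length $L$. Write $A=\int_Js^2\d t$ and $W=W_2(\gamma_a,\gamma_b)$. By \eqref{eq:flow}, \eqref{eq:slope} and \eqref{eq:BB},
\[
2A\le2s(a)W+\kappa W^2\le Ls(a)^2+W^2/L+\kappa LA.
\]
Since $A\ge Le^{2\kappa a}m(b)$, it follows that
\[
\Delta(J)\le Ls(a)^2-A+\kappa LA\le Le^{2\kappa T}\big(m(a)-m(b)\big)+\kappa LA.
\]
The intervals $J_j\subset[0,T]$ form four families of disjoint intervals. As $m\le S^2$ and $\A(v)\le CTS^2$, the sum of $\Delta(J_j)$ over these intervals is at most $ChS^2$. At most eight further intervals meet $(0,T)$, and each of them has $\Delta(J_j)\le4he^{2\kappa T}S^2$. Therefore
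\[
\mathcal G(\gamma,v)\le\Delta\coloneqq\sum_j\Delta(J_j)\le ChS^2.
\]

\head{Step 2: Proof of (ii).}
For $t\in(jh,(j+1)h)$, let $f_t=(\varphi_t^{j+1}-\varphi_t^j)/h$. We multiply \eqref{eq:chain} by $\chi_j$, integrate by parts and sum over $j$. This gives
\begin{equation}\label{eq:G}
\mathcal G(\rho,w)=\A(w)+2\int_\R\int f_t\d\rho_t\d t.
\end{equation}
Let $\alpha_j(t)=\|v_t-\nabla\varphi_t^j\|_{\gamma_t}$. Then $\|\nabla f_t\|_{\gamma_t}\le(\alpha_j+\alpha_{j+1})/h$ and $\Lip(\nabla f_t)\le2/h^2$. A Taylor expansion along an optimal plan yields
\[
2\int f_t\d(\rho_t-\gamma_t)\le\frac{2r}h(\alpha_j+\alpha_{j+1})+\frac{2r^2}{h^2}\le\alpha_j^2+\alpha_{j+1}^2+\frac{4r^2}{h^2}.
\]
Moreover, $f_t=0$ outside the interval $(-3h,T+3h)$, which has length at most $7T$. We subtract \eqref{eq:G} for $(\gamma,v)$ from \eqref{eq:G} for $(\rho,w)$ and obtain
\[
\mathcal G(\rho,w)\le\mathcal G(\gamma,v)+\A(w)-\A(v)+\Delta+\frac{28Tr^2}{h^2}.
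\]
Together with Step~1, this proves (ii).

\head{Step 3: Proof of (iii).}
Since $u_t$ is $\frac1h$-Lipschitz, we have
\[
E_r^+(t)\le3\big(\|v_t-u_t\|_{\gamma_t}^2+r^2/h^2+\|w_t-u_t\|_{\rho_t}^2\big).
\]
If $r\le TS$, the claim follows from (i) and (ii) with $h=(Tr^2/S^2)^{1/3}\le T$. If $r>TS$, we use
\[
\int_0^TE_r^+\d t\le2\A(w)+2\A(v)\le3\big(\A(w)-\A(v)\big)+5\A(v)
\]
and $\A(v)\le CTS^2\le C(TS^4r^2)^{1/3}$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:learned}}\label{proof:learned}

Let $\sigma_k=\rho_{t_k}$, $D_k=W_2(\gamma_{t_k},\sigma_k)$ and $B_k=\int_{I_k}\|w_t\|_{\rho_t}^2\d t$. By \eqref{eq:gap}, every $\sigma_k$ belongs to $\dom\F$. Note also that $\varepsilon\le2TS$.

\head{Step 1: Distance of the curves.}
Let $\sigma_k^+=\prox_{\tau_k\F}(\sigma_k)$. From \eqref{eq:devi} with $\nu=\sigma_{k+1}$, \eqref{eq:BB} and \eqref{eq:gap}, we get $(1-\kappa\tau_k)W_2^2(\sigma_k^+,\sigma_{k+1})\le2\tau_k\delta_k$. Lemma~\ref{lem:step} then gives
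\[
D_{k+1}\le e^{5\kappa\tau_k}\big(D_k^2+\tau R_k\big)^{1/2}+2\sqrt{\tau_k\delta_k}.
\]
By induction, Lemma~\ref{lem:residual} and the Cauchy--Schwarz inequality,
\[
D_k\le e^{5\kappa t_k}\bigg[\Big(\tau\sum_{j<k}R_j\Big)^{1/2}+2\sum_{j<k}\sqrt{\tau_j\delta_j}\bigg]\le C\varepsilon.
\]
Since $s\le CS$, it follows that $W_2(\sigma_k,\sigma_{k+1})\le C\varepsilon$. The choice $\nu=\sigma_{k+1}$ in \eqref{eq:gap} shows that $\tau_kB_k\le W_2^2(\sigma_k,\sigma_{k+1})+2\tau_k\delta_k\le C\varepsilon^2$. By \eqref{eq:BB}, we obtain $W_2(\gamma_t,\rho_t)\le C_0\varepsilon$ on $[0,T]$, where we may take $C_0\ge1$.

\head{Step 2: Excess of the action.}
Let $\eta=\varepsilon/(2TS)\in(0,1]$. In \eqref{eq:gap}, we take for $\nu$ the point with parameter $1-\eta$ on the geodesic of an admissible optimal plan from $\sigma_k$ to $\sigma_{k+1}$. By \eqref{eq:BB} and \eqref{eq:adm},
\[
\tfrac12B_k+\F(\sigma_{k+1})\le\tfrac12(1-\eta)^2B_k+\eta\F(\sigma_k)+(1-\eta)\F(\sigma_{k+1})+\tfrac12\kappa\tau\eta B_k+\delta_k.
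\]
Let $\beta=(\eta+\kappa\tau)/2\le\frac9{16}$. We divide by $\eta$, sum over $k$ and use \eqref{eq:flow}. This gives
\[
(1-\beta)\A(w)\le\A(v)+\F(\gamma_T)-\F(\sigma_N)+\delta/\eta.
\]
By \eqref{eq:slope}, Step~1 and $\varepsilon\le2TS$, we have $\F(\gamma_T)-\F(\sigma_N)\le CS\varepsilon$. Since $\delta\le\varepsilon^2/T$, we have $\delta/\eta\le2S\varepsilon$. Finally, $\tau\le2T\eta$ implies $\beta\A(v)\le C\eta TS^2\le CS\varepsilon$. Altogether,
\[
\A(w)-\A(v)\le CS\varepsilon\le C(TS^4\varepsilon^2)^{1/3}.
\]
The claim now follows from Theorem~\ref{thm:stability}(iii).\hfill$\Box$

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

For $d=1$, quantile functions embed $\P_2(\R)$ isometrically into $L^2$. A functional that is convex in the quantile function is convex along generalized geodesics.

\head{Part (i).}
Let $\F(\mu)=|b|$ if $\mu=\mathcal N(b,1)$ for some $b\in\R$, and let $\F(\mu)=\infty$ otherwise. Let $\mu^0=\mathcal N(1,1)$. The JKO iterates have means $(1-k\tau)_+$, and so $\gamma_t$ has mean $(1-t)_+$. Thus $v_t=-1$ for $t<1$ and $v_t=0$ for $t>1$. For $\tau=1/(n+\frac12)$, the midpoint of $I_n$ is $t=1$. We have $w_t=-\frac12$ on $I_n$, and $w_t=v_t$ on all other steps. So along every plan, the error is $\frac14$ on $I_n$ and zero elsewhere.

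\head{Part (ii).}
For $K>0$, let $V(x)=K\sqrt{1+x^2}$, $\nu\propto e^{-V}$ and $\mu^0=\mathcal N(K\tau/2,1)$. The slope is the square root of the relative Fisher information. Hence
\[
|\partial\F|(\mu^0)=\|V'-(\id-K\tau/2)\|_{\mu^0}\le K+1.
\]
The flow $\gamma_t$ is the law of the diffusion $\mathrm dX_t=-V'(X_t)\d t+\sqrt2\d B_t$, where $B$ is a Brownian motion \citep{JKO}. Let $y$ solve $y'=-V'(y)$ with $y(0)=K\tau/2$. Since $V'$ is increasing, It\^o's formula gives $\E|X_t-y(t)|^2\le1+2t$.

The function $z=y/K$ is positive and solves $z'=-Kz/\sqrt{1+K^2z^2}$ with $z(0)=\tau/2$. The right side lies in $(-1,0)$, and it tends to $-1$ as $K\to\infty$, uniformly for $z$ bounded away from zero. Thus $z(t)\to(\tau/2-t)_+$. The mean $b(t)$ of $\gamma_t$ therefore satisfies $b(t)/K\to(\tau/2-t)_+$.

We have $\int v_t\d\gamma_t=b'(t)$, while $\int w_t\d\rho_t$ equals a constant $\bar w$ on $(0,\tau)$. We apply Jensen's inequality, and then the Cauchy--Schwarz inequality against $\sign(t-\tau/2)$. This gives
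\[
\int_0^\tau E_\infty^-\d t\ge\int_0^\tau|b'(t)-\bar w|^2\d t\ge\frac{\big(b(0)-2b(\tau/2)+b(\tau)\big)^2}\tau=(1+o(1))\frac{\tau K^2}4.
\]
The claim follows for large $K$.

\head{Part (iii).}
We use a crowd motion functional of the type introduced by \citet{MRS}. Let $\F(\mu)=\int|x|\d\mu$ if $\mu$ has a density bounded by one, and let $\F(\mu)=\infty$ otherwise. Let $\mu^0$ be uniform on $[-1,1]$.

We parameterize quantiles by $q\in(-\frac12,\frac12)$. The measures in $\dom\F$ are those with quantile function $q+y(q)$, where $y\in L^2$ is nondecreasing. In these coordinates, $\F$ is the convex function $f(y)=\int|q+y(q)|\d q$. Define
\[
y_t(q)=\sign(q)(|q|-t)_+,\qquad\xi_t(q)=\sign(q)\,1_{\{|q|>t\}}.
\]
Then $y_0$ represents $\mu^0$. For nondecreasing $y$, we have $\int_{\{|q|\le t\}}\sign(q)\,y\d q\ge0$, and hence
\[
f(y)\ge\int|q|\d q+\int\sign(q)\,y\d q\ge\int|q|\d q+\int\xi_t\,y\d q.
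\]
Equality holds for $y=y_{t'}$ with $t'\ge t$. So $\xi_t$ is a subgradient of $f$ at every such $y_{t'}$. In particular, $|\partial\F|(\mu^0)\le1$. Moreover, $(y_{t_k}-y_{t_{k+1}})/\tau=\frac1\tau\int_{I_k}\xi_t\d t$ is a subgradient at $y_{t_{k+1}}$. Thus the JKO iterates are exactly the $y_{t_k}$.

It follows that $\gamma_t$ has the $2$-Lipschitz quantile function $x_t(q)=q+y_t(q)$, and that $v_t(x_t(q))=-\xi_t(q)$. The quantile function $\tilde x_t$ of $\rho_t$ satisfies $|\tilde x_t-x_t|\le\tau$. We also have $w_t(\tilde x_t(q))=-\xi_t(q)$ whenever $\big||q|-t\big|>\tau$.

Let $2\tau\le r\le\frac1{40}$ and $h=(r/17)^{2/3}$. Then $\tau\le r/2\le h\le\frac1{16}$. For $t\in(\frac18,\frac38)$, let $\Sigma$ exchange the intervals $(t-2h,t-h)$ and $(t+h,t+2h)$ by translation and fix all other $q$. This map preserves Lebesgue measure, so $(x_t\circ\Sigma,\tilde x_t)$ defines a plan between $\gamma_t$ and $\rho_t$. Its displacement is at most
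\[
\tau+\big(2h\,(6h)^2\big)^{1/2}=\tau+\frac{\sqrt{72}}{17}\,r\le r.
\]
Along this plan, the velocities differ by one on a set of mass $2h$. Therefore $E_r^+(t)\ge2h$ for $t\in(\frac18,\frac38)$, and $\int_0^TE_r^+\d t\ge h/2\ge r^{2/3}/14$.\hfill$\Box$

\end{document}
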